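# SHARP TRADE-OFFS BETWEEN PROBABILITY, FREQUENCY AND ADVICE IN THE FINITE LEARNING OF MINIMAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Kucevalovs, Krasts, Freivalds, and Zeugmann gave a class of recursive functions whose minimal programs can be finitely learned with probability 1/2, but neither with a frequency above 1/2 nor with $o(\log n)$ bits of advice. We exclude every frequency and raise the advice bound to $n/2$, up to an arbitrarily slowly growing term. This is optimal. For the class of all recursive functions the optimal amount is $(n/3)\log_2 3\approx 0.528\,n$, which improves the known upper bound $n+1$. A linear lower bound holds in every Kolmogorov numbering. In contrast, every frequency learner can be replaced by $O(\log^2 n)$ bits of advice, and this order is optimal too.

Keywords: inductive inference; minimal programs; nonconstructivity; probabilistic learning; frequency learning; maximal independent sets

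## 1. Introduction

In Gold's [1] model, a learner sees the values of a recursive function and has to find a program for it. Freivalds [2] asked for the *minimal* program, a much harder task whose solvability depends on the Gödel numbering. A learner that may answer only once can be helped in several ways. It may toss coins [3]. It may receive $k$ functions and be required to succeed on only $m$ of them, as in frequency computation [4, 5]. Or it may take advice [6, 7], that is, a help-word that serves all targets among the programs $0,\dots,n$. Freivalds and Zeugmann [8] showed that $n+1$ bits always suffice.

Kucevalovs, Krasts, Freivalds, and Zeugmann [9] compared these resources. Their main result [9, Theorem 5] provides a Gödel numbering and a finitely learnable class whose minimal programs can be found with probability 1/2, and whose nearly minimal programs can be found with probability 2/3. Its minimal programs cannot be found deterministically, with a frequency $m/k>1/2$, or with $o(\log n)$ bits of advice. In the other direction, [9, Theorem 6] shows that the frequencies $(k-1,k)$ do not yield a probability above 1/2.

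To our knowledge, the exponential gap between $\log n$ and $n+1$ has not been narrowed since. Jain, Stephan, and Zeugmann [10] studied advice for language learning. Teutsch and Zimand [11] and Vereshchagin [12] studied lists of candidates for a minimal program, computed from a given program. Freivalds and Jain [13] separated other criteria of minimal identification in all Kolmogorov numberings.

In the present paper we close the gap and determine how much advice is needed to replace each of the other two resources. Theorem 4 is the sharp form of the main result of [9]. The probability 2/3 becomes a deterministic strategy, all frequencies are excluded, and the advice bound becomes linear with the best possible constant. The constants come from counting maximal independent sets, as in the theorems of Moon and Moser [14] and of Hujter and Tuza [15]. For frequency learners the answer is $\Theta(\log^2 n)$. Here we adapt two arguments of Alon, Hanneke, Holzman, and Moran [16] on partial concept classes, and we use Pabbaraju's [17] sharpening of a graph construction of Balodis *et al.* [18].

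One point of wording needs care. The class in [9, Theorem 5] is called an indexed family, but the construction there selects a *subclass* of the indexed family of constant functions. The statement has to be read in this way, since by Proposition 10 below no indexed family has the stated properties. The class in Theorem 4 also consists of constant functions.

## 2. Notations and Definitions

We follow Rogers [19] for recursion theory. Let $\mathcal R$ be the class of total recursive functions, $\lg$ the binary logarithm, and $\bar v$ the constant function with value $v$. An *order* is a nondecreasing unbounded $g\in\mathcal R$. Two strings are *comparable* if one is a prefix of the other. We put
$$\alpha_q=(\lg q)/q,\qquad\text{so that}\quad \alpha_2=1/2<\alpha_3=0.528\ldots$$

A *numbering* is a uniformly partial recursive sequence of functions. A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\psi$ there is a $c\in\mathcal R$ with $\psi_i=\varphi_{c(i)}$ for all $i$. It is a *Kolmogorov numbering* if $c$ can always be chosen with $c(i)=O(i+1)$. The least $i$ with $\varphi_i=f$ is $\min_\varphi f$.

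Given $\varphi$, we dovetail all computations and let $\sigma_i^t$ be the initial segment $(\varphi_i(0),\varphi_i(1),\dots)$ found by time $t$. All $\sigma_i^0$ are empty, and at each step at most one of these strings grows.

### 2.1. *Deterministic Learning*

A finite learner is usually defined as a strategy that outputs hypotheses and is committed as soon as two consecutive ones coincide. Equivalently, a *strategy* is a machine that reads values of $f$ and may halt with an *answer*. For one direction, halt at the first repetition. For the other, alternate between two dummy hypotheses until the machine halts. The same applies to all variants below.

**Definition 2.1.** A class $\mathcal U\subseteq\mathcal R$ is in *FIN* if some strategy answers, on every $f\in\mathcal U$, an $i$ with $\varphi_i=f$. The class is *MIN-FIN*$_\varphi$*-learnable* if one can achieve $i=\min_\varphi f$. It is *NEARLY-MIN-FIN*$_\varphi$*-learnable with constant* $c$ if one can achieve $\varphi_i=f$ and $i\le\min_\varphi f+c$.

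### 2.2. *Nonconstructive Learning*

We write $\mathcal U_n=\mathcal U\cap\{\varphi_0,\dots,\varphi_n\}$.

**Definition 2.2 ([8]).** Let $d\in\mathcal R$. The class $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable *with nonconstructivity* $d$ if there is a strategy $S$ as follows. For every $n$ there is a binary word $w$ with $|w|\le d(n)$ such that $S$, given $w$, answers $\min_\varphi f$ on every $f\in\mathcal U_n$.

The strategy is not told $n$. The best earlier upper bound is the following.

**Theorem 1 ([8]).** For every Gödel numbering $\varphi$, the class $\mathcal R$ is *MIN-FIN*$_\varphi$-learnable with nonconstructivity $n+1$.

### 2.3. *Frequency Learning*

**Definition 2.3 ([5, 9]).** Let $1\le m\le k$. The class $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable *with frequency* $(m,k)$ if some strategy, reading any pairwise different $f_1,\dots,f_k\in\mathcal U$, answers a tuple $(i_1,\dots,i_k)$ with $i_j=\min_\varphi f_j$ for at least $m$ values of $j$.

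Our lower bound for this model uses the following result. A *biclique* is a complete bipartite graph.

**Theorem 2 (Pabbaraju [17, Theorem 3]).** There is a rational $\kappa>0$ such that, for infinitely many $N$, some finite graph has its edge set partitioned into $N$ bicliques and has chromatic number greater than $2^{\kappa\lg^2N}$.

It is needed only for Assertion (3) of Theorem 8. The earlier bound in [18] gives that assertion up to a factor $(\log\log n)^{O(1)}$.

### 2.4. *Probabilistic Learning*

**Definition 2.4 ([3, 9]).** The class $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable *with probability* $p$ if some strategy with a fair coin answers $\min_\varphi f$ with probability at least $p$ on every $f\in\mathcal U$.

A function $X$ is *limit recursive* if $X(v)=\lim_tX_t(v)$ for a recursive function $(t,v)\mapsto X_t(v)$. We need standard facts about limit recursive Martin-Löf random sequences.

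**Theorem 3 (cf. [20]).** For every $q\ge2$ there is a limit recursive $X\colon\mathbb N\to\{0,\dots,q-1\}$ with the following properties.

(1) Let $(W_n)$ be uniformly recursively enumerable sets of $q$-ary strings, each containing a prefix of $X$. If $(\mu_n)$ is a recursive sequence of rationals with $\sum_{\tau\in W_n}q^{-|\tau|}\le\mu_n$, then $\inf_n\mu_n>0$.

(2) For $q=2$, the prefix of $X$ of length $m$ has Kolmogorov complexity at least $m-O(\log m)$.

## 3. Results

We begin with the main theorem. The case $q=2$ strengthens [9, Theorem 5], and the case $q=3$ gives the lower bound for $\mathcal R$.

**Theorem 4.** Let $q\in\{2,3\}$ and let $g$ be an order. There are a Gödel numbering $\varphi$ and a class $\mathcal U$ of constant functions such that

(1) $\mathcal U\in$ *FIN*, and $\mathcal U$ is deterministically *NEARLY-MIN-FIN*$_\varphi$-learnable with constant $q-1$,

(2) $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with probability $1/q$,

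(3) $\mathcal U$ is not *MIN-FIN*$_\varphi$-learnable with any larger probability, and hence not deterministically,

(4) $\mathcal U$ is not *MIN-FIN*$_\varphi$-learnable with any frequency $(m,k)$, $1\le m\le k$,

(5) if $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with nonconstructivity $d$, then $d(n)>\alpha_qn-g(n)$ for all but finitely many $n$.

**Proof.** Part I stores a limit recursive function in the minimal programs of constants. Part II defines $\mathcal U$ and its strategies, Part III proves the advice bound, and Part IV derives the remaining assertions.

*Part I.* Fix a Gödel numbering $\psi$. Suppose we are given a recursive function $\ell\ge1$, a recursive sequence $v_0<v_1<\cdots$, and a limit recursive $X$ with $X(v)<\ell(v)$. We reserve $\ell(v)$ consecutive indices for each $v$ in turn, and insert $\psi_j$ just before those of $v_j$. Formally, let
$$u(v)=|\{j\mid v_j\le v\}|,\qquad a(v)=u(v)+\sum_{v'<v}\ell(v').$$
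Put $\varphi_{a(v_j)-1}=\psi_j$. For $y<\ell(v)$ put
$$\varphi_{a(v)+y}(x)=\begin{cases}v,&\text{if }X_t(v)\le y\text{ for some }t\ge x,\\ \text{undefined},&\text{otherwise.}\end{cases}$$
Each index is used exactly once, and $\varphi$ is a Gödel numbering. For $y<\ell(v)$, the function $\varphi_{a(v)+y}$ equals $\bar v$ if $y\ge X(v)$, and it has finite domain otherwise.

Call $v$ *free* if there is no $j<u(v)$ with $\psi_j(0)=v$. For free $v$, no index below $a(v)$ computes $\bar v$. Hence
$$\min\nolimits_\varphi\bar v=a(v)+X(v)\qquad\text{for all free }v.\tag{1}$$

*Part II.* Decreasing $g$ if necessary, assume $g(n)\le\sqrt n$. Apply Part I with $\ell\equiv q$, with $X$ from Theorem 3, and with $v_j$ chosen so that $g(v_j)\ge(j+1)^2$. Then $u(n)^2\le g(n)$ for all $n$. Let $\mathcal U=\{\bar v\mid v\text{ is free}\}$.

A strategy reads $v=f(0)$. By (1), the answer $a(v)+q-1$ proves Assertion (1). The answer $a(v)+y$, with $y<q$ chosen uniformly at random, proves Assertion (2).

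*Part III.* Let $S$ learn $\mathcal U$ with nonconstructivity $d$. Given $n$, put $m=\lfloor(n-u(n))/q\rfloor$. For $v<m$ we have $a(v)+q-1\le n$. So $\bar v\in\mathcal U_n$ for every free $v<m$.

For each word $w$ with $|w|\le d(n)$ and each partial map $\pi$ from $\{0,\dots,u(n)-1\}$ to $\{0,\dots,q-1\}$, try to compute a string of length $m$ as follows. First compute $\psi_j(0)$ for all $j\in\operatorname{dom}\pi$. Then consider each $v<m$. If $v=\psi_j(0)$ for such a $j$, take the least one and let the digit at $v$ be $\pi(j)$. Otherwise let the digit be the answer of $S$ with $w$ on $\bar v$, minus $a(v)$. If all computations halt and the result is a $q$-ary string, enumerate it into $W_n$.

We have $|W_n|\le2^{d(n)+1}(q+1)^{u(n)}$. Moreover, $W_n$ contains a prefix of $X$. To see this, take a correct help-word for $n$, and define $\pi(j)=X(\psi_j(0))$ for exactly those $j<u(n)$ for which $\psi_j(0)$ converges. Then $S$ is run only on free constants, and (1) applies.

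By Theorem 3, the numbers $2^{d(n)+1}(q+1)^{u(n)}q^{-m}$ are bounded away from 0. Therefore
$$d(n)\ge m\lg q-2u(n)-O(1)\ge\alpha_qn-3\sqrt{g(n)}-O(1).$$
Since $g(n)\to\infty$, Assertion (5) follows.

*Part IV.* We use Theorems 5 and 7 below, whose proofs are independent of the present theorem. A probability above $1/q$ would give nonconstructivity 0 if $q=2$, and eventually at most $n/2$ if $q=3$. Any frequency would give nonconstructivity $O(\log^2n)$. As $g(n)\le\sqrt n$, each of these contradicts Assertion (5). This proves Assertions (3) and (4). □

The next theorem shows that in Assertion (5) the factor $\alpha_q$ cannot be increased and $g$ cannot be replaced by a constant. It also improves Theorem 1.

**Theorem 5.** For every Gödel numbering $\varphi$ there is an order $g$ such that the following hold for all $\mathcal U\subseteq\mathcal R$.

(1) $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with a nonconstructivity $d$ satisfying $d(n)\le\alpha_3n-g(n)$ for all but finitely many $n$.

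(2) If $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with a probability $p>1/3$, the same holds with $\alpha_2$ in place of $\alpha_3$.

(3) If $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with a probability $p>1/2$, it is so deterministically.

**Proof.** Part I reduces Assertions (1) and (2) to counting problems. Part II studies the graphs that occur, and Parts III and IV do the counting.

*Part I.* By padding, there is an infinite recursive set $E$ of programs for the nowhere defined function. Put $e(n)=|E\cap[0,n]|$ and $g(n)=\lfloor e(n)/3\rfloor$. Let $I_N$ consist of the first $N$ numbers outside $E$, and let $M=\{\min_\varphi f\mid f\in\mathcal U\}$.

Call a finite set $A$ *separated* if for all distinct $i,j\in A$ there is an argument $x_{ij}=x_{ji}$ at which $\varphi_i$ and $\varphi_j$ converge to different values. Such arguments can be found from $A$. If $f=\varphi_i$ is total and $i\in A$, then $i$ is the only member of $A$ with $\varphi_i(x_{ij})=f(x_{ij})$ for all $j\in A\setminus\{i\}$. So a strategy that knows a separated superset of $M\cap[0,n]$ finds the minimal programs of all functions in $\mathcal U_n$.

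Let $\alpha\in\{\alpha_2,\alpha_3\}$. It suffices to establish the following.

(∗) Uniformly in $N$, one can enumerate a family $\mathcal F_N$ of $O(2^{\alpha N})$ separated sets, one of which contains $M\cap I_N$.

Indeed, fix $c$ with $|\mathcal F_N|\le2^{\lceil\alpha N\rceil+c}$. Given $n$, put $N=n+1-e(n)$, so that $M\cap[0,n]=M\cap I_N$. The help-word gives the position of a suitable set in the enumeration of $\mathcal F_N$ without repetitions, written with exactly $\lceil\alpha N\rceil+c$ bits, and then the parity of $N$. Since $\alpha\ge1/2$, the length and the parity determine $N$. The length is $\alpha n-\alpha e(n)+O(1)$, which is eventually at most $\alpha n-g(n)$.

*Part II.* A *prefix graph* is a finite graph whose vertices carry strings, two vertices being adjacent exactly if their strings are comparable. Induced subgraphs of prefix graphs are prefix graphs. In a connected prefix graph, a vertex $i$ with a shortest string is adjacent to all others. The reason is that the set of vertices whose strings extend that of $i$ is closed under adjacency.

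Let $\operatorname{mis}(G)$ be the number of maximal independent sets of $G$. Let $\beta(G)$ be the least number of vertices whose deletion leaves a disjoint union of triangles, possibly empty. Put $\gamma=2^{1/2}3^{-1/3}<1$. We claim that every prefix graph on $N$ vertices satisfies
$$\operatorname{mis}(G)\le\omega(G):=3^{N/3}\gamma^{\beta(G)}.\tag{2}$$
Palmer and Patkós [21] proved a bound of this kind for all graphs. Our case has a short proof by induction on $N$.

Both sides of (2) are multiplicative over components, so let $G$ be connected. Note that always $\omega(G)\ge2^{N/2}$. For a single vertex, an edge, a path on three vertices, and a triangle, (2) reads $1\le\sqrt2$, $2\le2$, $2\le2^{3/2}$, and $3\le3$. If $N\ge4$, let $i$ be adjacent to all other vertices. Then $\beta(G)\le\beta(G-i)+1$ and $\omega(G-i)\ge2^{3/2}$. Hence
$$\operatorname{mis}(G)=1+\operatorname{mis}(G-i)\le1+\omega(G-i)\le\sqrt2\,\omega(G-i)\le\omega(G).$$

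*Part III.* We prove (∗) for $\alpha_3$. Let $G_t$ be the prefix graph on $I_N$ with the strings $\sigma_i^t$. The graph $G_0$ is complete, and edges can only disappear as $t$ grows. Let $\mathcal F_N$ consist of all sets that are maximal independent in some $G_t$. These sets are separated. One of them contains $M\cap I_N$, since that set is eventually independent. It remains to show $|\mathcal F_N|=O(3^{N/3})$.

Call $t\ge1$ a *change* if $G_t\ne G_{t-1}$. Let $i_t$ be the vertex whose string grew at that step, and let $\delta_t$ be its degree in $G_t$. Only edges at $i_t$ were lost. So a maximal independent set of $G_t$ that avoids $i_t$ was already maximal independent in $G_{t-1}$. By (2), at most $3^{(N-\delta_t)/3}$ maximal independent sets of $G_t$ contain $i_t$, and $G_t$ has at most $\omega(G_t)$ maximal independent sets altogether. Taking the geometric mean, we see that the change adds at most
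$$3^{N/3}\,\gamma^{\beta(G_t)/2}\,3^{-\delta_t/6}\tag{3}$$
sets to $\mathcal F_N$.

Fix $b$. We claim that at most $16b+1$ vertices occur as $i_t$ in changes with $\beta(G_t)=b$. Let $t_1$ and $t_2$ be the first and the last such change, and let $B_1$ and $B_2$ be sets of size $b$ witnessing the value of $\beta$ at these times. Let $B$ consist of $B_2$ and of all triangles of $G_{t_2}-B_2$ that meet $B_1$. Then $B_1\subseteq B$ and $|B|\le4b$. All degrees in $G_{t_2}-B$ equal 2, and all degrees in its supergraph $G_{t_1}-B$ are at most 2. So these two graphs coincide.

Consequently, in a change $t$ with $t_1<t\le t_2$, either $i_t\in B$ or $i_t$ loses an edge to some $j\in B$. In the second case $\sigma_{i_t}^{t-1}$ was a prefix of $\sigma_j^{t-1}$, so $\sigma_{i_t}^{t_1}$ is an initial segment of $\varphi_j$. For fixed $j$, the vertices outside $B$ with this property form a clique of $G_{t_1}-B$, so there are at most three of them. Counting $i_{t_1}$ as well, we obtain at most $1+4|B|$ vertices. The claim follows.

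Changes with the same $i_t$ have different values $\delta_t$. Summing (3) therefore gives
$$|\mathcal F_N|\le\operatorname{mis}(G_0)+3^{N/3}\sum_{b\ge0}(16b+1)\gamma^{b/2}\sum_{\delta\ge0}3^{-\delta/6}=O(3^{N/3}).$$
Assertion (1) is shown.

*Part IV.* Let $S$ learn $\mathcal U$ with probability $p$. Let $P(\sigma,i)$ be the probability that $S$ answers $i$ within $|\sigma|$ steps, reading only values given by $\sigma$. This number is computable and does not decrease when $\sigma$ is extended, and $\sum_iP(\sigma,i)\le1$. Along the initial segments of $f$ it tends to the probability that $S$ answers $i$ on $f$.

If $p>1/2$, search for an initial segment $\sigma$ of $f$ and an $i$ with $P(\sigma,i)>1/2$, and answer $i$. This proves Assertion (3).

Now let $p>1/3$. Call $i$ *active* if $P(\sigma,i)>1/3$ for some initial segment $\sigma$ of $\varphi_i$, and let $\rho_i$ be the shortest such segment. The active indices can be enumerated together with their strings, and all members of $M$ are active. Let $V_t$ be the set of active members of $I_N$ found by time $t$, and let $H_t$ be the prefix graph on $V_t$ with the strings $\rho_i$. It has no triangle, since at the longest of the three strings the probabilities would add up to more than 1. By Part II, each component of $H_t$ is a star or a single vertex.

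Obtain $H'_t$ from $H_t$ by deleting the edges $\{i,j\}$ for which $\sigma_i^t$ and $\sigma_j^t$ are incomparable. Let $\mathcal F_N$ consist of the maximal independent sets of all $H'_t$. Again these sets are separated, and one of them contains $M\cap I_N$.

Suppose that $|V_t|=v$ and that $z$ edges have been deleted. Each deletion isolates a different leaf, so at most $(v-z)/2$ components of $H'_t$ have an edge. Each of these has two maximal independent sets, so $\operatorname{mis}(H'_t)\le2^{(v-z)/2}$. Both $V_t$ and the set of deleted edges only grow. Hence $(v,z)$ determines $H'_t$, and
$$|\mathcal F_N|\le\sum_{v=0}^N\sum_{z\ge0}2^{(v-z)/2}=O(2^{N/2}).$$
This is (∗) for $\alpha_2$, and Assertion (2) follows. □

Together, the two theorems determine the required advice up to an additive constant.

**Corollary 6.** Let $d\in\mathcal R$.

(1) Nonconstructivity $d$ suffices to *MIN-FIN*$_\varphi$-learn $\mathcal R$ in every Gödel numbering $\varphi$ if and only if $d(n)\ge\alpha_3n-O(1)$.

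(2) Nonconstructivity $d$ suffices, in every Gödel numbering $\varphi$, for every class that is *MIN-FIN*$_\varphi$-learnable with probability 1/2 if and only if $d(n)\ge n/2-O(1)$.

**Proof.** If $d$ satisfies the bound, the help-words from Theorem 5 are short enough for all $n$ beyond some $n_0$. They are nonempty, so the empty word can be used to call a built-in table for the finite class $\mathcal U_{n_0}$.

If $d(n)-\alpha_qn$ is unbounded below, we can effectively find $n_1<n_2<\cdots$ with $d(n_j)<\alpha_qn_j-j$. Apply Theorem 4 with $g(n)=|\{j\ge1\mid n_j\le n\}|$. □

We turn to frequency learners, which are much cheaper to replace. Part II of the next proof is the halving argument of Alon *et al.* [16], run with Natarajan's [22] notion of shattering. For many-valued partial concepts see also [23].

**Theorem 7.** Let $\varphi$ be a Gödel numbering. If $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with some frequency $(m,k)$, then it is *MIN-FIN*$_\varphi$-learnable with nonconstructivity $O(k\log^2n)$.

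**Proof.** Let $S$ be the frequency strategy, and fix $n$.

*Part I.* We first make the problem finite. Consider the following events, for indices at most $n$.

(A) For a pair $(i,j)$: the strings $\sigma_i^t$ and $\sigma_j^t$ are incomparable.

(B) For a tuple $(i_1,\dots,i_k)$: the strategy $S$ answers within $t$ steps on $\sigma_{i_1}^t,\dots,\sigma_{i_k}^t$, without reading beyond these strings.

An event that holds at time $t$ holds at all later times. The help-word begins with $n$ and the number of events that ever hold, which takes $O(k\log n)$ bits. From these data the strategy computes the first time $T$ at which all such events hold.

Let $D=\{\sigma_i^T\mid i\le n\}$. For $f\in\mathcal U_n$, let $x(f)$ be the longest member of $D$ that is an initial segment of $f$. It can be found by reading $f$, and it extends $\sigma_i^T$ for $i=\min_\varphi f$. By (A), different $f\in\mathcal U_n$ have different $x(f)$. So $h^*(x(f))=\min_\varphi f$ defines a partial map $h^*$ from $D$ to $\{0,\dots,n\}$. It suffices to describe a total extension of $h^*$.

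For each tuple of $k$ distinct members of $D$, let $F$ give the answer of $S$ on these strings within $T$ steps, or $(0,\dots,0)$ if there is none. Let $\mathcal H$ be the set of all partial maps from $D$ to $\{0,\dots,n\}$ that agree with $F$ in at least one component on every such tuple from their domain. The strategy can compute $\mathcal H$. By (B), we have $h^*\in\mathcal H$.

*Part II.* A *box* consists of a set $A\subseteq D$ and a two-element set $Y_x\subseteq\{0,\dots,n\}$ for each $x\in A$. A family $\mathcal K\subseteq\mathcal H$ *shatters* the box if every choice of values $y_x\in Y_x$, $x\in A$, is extended by a member of $\mathcal K$. Let $s(\mathcal K)$ be the number of boxes shattered by $\mathcal K$. Every nonempty $\mathcal K$ shatters the empty box.

No box with $|A|\ge k$ is shattered, since on $k$ of its points we can choose values that all differ from those given by $F$. Hence $s(\mathcal H)\le(n+1)^{3(k-1)}$.

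Put $\mathcal K_{x,y}=\{h\in\mathcal K\mid h(x)=y\}$. For $y\ne y'$ we have
$$s(\mathcal K_{x,y})+s(\mathcal K_{x,y'})\le s(\mathcal K).\tag{4}$$
Indeed, a box shattered by either subfamily avoids $x$ and is shattered by $\mathcal K$. If both subfamilies shatter it, then $\mathcal K$ also shatters the box obtained by adding $x$ with $Y_x=\{y,y'\}$.

Start with $\mathcal K=\mathcal H$ and go through $D$ in a fixed order. At $x$, guess the least $y$ maximizing $s(\mathcal K_{x,y})$. If $h^*(x)$ is defined and differs from the guess, record the *correction* $(x,h^*(x))$ and replace $\mathcal K$ by $\mathcal K_{x,h^*(x)}$. Otherwise leave $\mathcal K$ unchanged.

The map $h^*$ stays in $\mathcal K$, and by (4) each correction at least halves $s(\mathcal K)$. So there are at most $3(k-1)\lg(n+1)$ corrections. Each is specified by two numbers not exceeding $n$, and we append them to the help-word. The strategy can then repeat the process. The corrected guesses form a total extension of $h^*$. □

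The order $\log^2n$ cannot be lowered, even for the highest nontrivial frequencies. The following theorem shows this, and it also strengthens [9, Theorem 6] from probabilities above 1/2 to all positive probabilities. The idea of letting later functions reveal the minimal programs of earlier ones is from [9]. The passage from bicliques to partial maps is from [16].

**Theorem 8.** There are a Gödel numbering $\varphi$, a class $\mathcal U$ of constant functions, and an $\varepsilon>0$ such that

(1) $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with frequency $(k-1,k)$ for every $k\ge2$,

(2) $\mathcal U$ is not *MIN-FIN*$_\varphi$-learnable with any positive probability,

(3) if $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with nonconstructivity $d$, then $d(n)\ge\varepsilon\lg^2n$ for infinitely many $n$.

**Proof.** We use the numbering from Part I of the proof of Theorem 4. We first fix $\ell$ and $(v_j)$, then $X$, and finally $\mathcal U$.

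*Part I.* The constants are divided into consecutive *blocks* $b=0,1,\dots$. Block $b$ has parameters $N_b$ and $L_b$, and a nonempty set $\mathcal H_b$ of partial maps from $\{0,\dots,N_b-1\}$ to $\{0,\dots,L_b-1\}$. These will satisfy the following condition.

(†) Any two members of $\mathcal H_b$ differ in at most one point of their common domain.

The *cells* of block $b$ are the tuples $C=(h_0,\dots,h_{b-1},j)$ with $h_i\in\mathcal H_i$ and $0\le j\le b+1$. Let $c_b$ be their number. Each cell receives $N_b$ constants $v(C,x)$, $x<N_b$, of its own, and these constants make up the block. Put $\ell=L_b$ on the block, and let $v_b$ be its first constant. The last index reserved for the block is then $n_b=n_{b-1}+1+c_bN_bL_b$, where $n_{-1}=-1$.

For odd $b$, let $N_b=1$ and $L_b=b+1$, and let $\mathcal H_b$ consist of all total maps. Condition (†) is trivial.

For even $b$, let $L_b=2$ and search for a graph as in Theorem 2 with $N_b\ge\max\{n_{b-1}+1,2c_b\}$ bicliques. Let $\chi_b$ be its chromatic number. Note that $n_b\le N_b^3$. For each vertex $z$, let $h_z(x)$ be 0 or 1 if $z$ lies on the first or the second side of biclique $x$, and undefined otherwise. Let $\mathcal H_b$ consist of these maps. Each edge lies in exactly one biclique, so (†) holds.

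Moreover, fewer than $\chi_b$ partial maps cannot contain an extension of every member of $\mathcal H_b$. Otherwise, coloring each $z$ by an extension of $h_z$ would give a proper coloring.

*Part II.* List all probabilistic strategies and all strategies with help-words. Effectively assign a probabilistic strategy to each odd block and a strategy with help-words to each even block, so that each strategy is assigned infinitely often. Let $C$ be a cell of block $b$, and let $S$ be the strategy of that block. We define $h_C^t\in\mathcal H_b$. The function $a$ does not depend on $X$ and is already available.

If $b$ is odd, put $v=v(C,0)$. Let $h_C^t(0)$ be the least $y<L_b$ such that $S$ answers $a(v)+y$ on $\bar v$ within $t$ steps with probability at most $1/L_b$. Such a $y$ exists, and it does not decrease with $t$.

If $b$ is even, consider the words $w$ with $|w|<\lfloor\lg\chi_b\rfloor$. There are fewer than $\chi_b$ of them. For $y\in\{0,1\}$, put $p_w^t(x)=y$ if $S$ with $w$ answers $a(v)+y$ on $\bar v$ within $t$ steps, where $v=v(C,x)$. Let $h_C^t$ be the first member of $\mathcal H_b$ that no $p_w^t$ extends. The maps $p_w^t$ change only finitely often.

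In both cases $h_C^t$ has a limit $h_C$. Let $X_t(v(C,x))$ be $h_C^t(x)$ if this is defined, and 0 otherwise. This completes the definition of $\varphi$.

*Part III.* Inductively choose a cell $C_b=(h_{C_0},\dots,h_{C_{b-1}},j)$ whose constants include none of $\psi_0(0),\dots,\psi_b(0)$. This is possible because there are $b+2$ values of $j$. All constants of $C_b$ are free. Let $\mathcal U$ consist of the functions $\bar v$ with $v=v(C_b,x)$, where $b\in\mathbb N$ and $x\in\operatorname{dom}h_{C_b}$. By (1), the minimal program of this function is $a(v)+h_{C_b}(x)$.

Given $k$ distinct members of $\mathcal U$, let $b$ be the last block that occurs. A constant from that block reveals $C_b$, and hence the minimal programs of all inputs from earlier blocks. For the inputs from block $b$, find an $h\in\mathcal H_b$ that is defined at all their points $x$, and answer according to $h$. Such an $h$ exists, as $h_{C_b}$ is one. By (†), at most one answer is wrong. This proves Assertion (1).

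The strategy of an odd block $b$ succeeds with probability at most $1/(b+1)$ on the member of $\mathcal U$ in that block. Assertion (2) follows.

Finally, let $S$ learn $\mathcal U$ with nonconstructivity $d$, and let $b$ be an even block assigned to $S$. By the choice of $h_{C_b}$, every word shorter than $\lfloor\lg\chi_b\rfloor$ fails on some member of $\mathcal U_{n_b}$. Thus
$$d(n_b)\ge\lfloor\lg\chi_b\rfloor\ge(\kappa/9)\lg^2n_b-1,$$
and Assertion (3) holds with $\varepsilon=\kappa/10$. □

So far, as in [9], the numbering was built for the separation. We now show that a linear lower bound is present in every Kolmogorov numbering. Some hypothesis on $\varphi$ is necessary. If only the indices $2^{2^j}$ compute nonempty functions, then one bit for each of these indices suffices to learn $\mathcal R$.

**Theorem 9.** For every Kolmogorov numbering $\varphi$ there are a class $\mathcal U\in$ *FIN* and an $\varepsilon>0$ such that

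(1) $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with probability 1/2,

(2) if $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable with nonconstructivity $d$, then $d(n)>\varepsilon n$ for infinitely many $n$,

(3) $\mathcal U$ is *MIN-FIN*$_\varphi$-learnable neither with a probability above 1/2 nor with any frequency $(m,k)$.

**Proof.** Assertion (3) follows from Assertion (2) by Theorems 5 and 7. For the rest, we store a random sequence in the sizes of minimal programs and then reduce the number of candidates for each minimal program to two.

*Part I.* Take $X$ from Theorem 3 with $q=2$. For $s\ge1$, let $J_s=[2^s,2^{s+1})$ and $\theta_s=2^{s+\nu(s)}$, where $\nu(s)$ is the exponent of 2 in $s$.

For $x\in J_s$ we build a string $\tau$, starting with $\tau=(x)$. At stage $t$, check whether $\sigma_i^t$ properly extends $\tau$ for some $i\le\theta_s$. If so, take the least such $i$ and append $\varphi_i(|\tau|)+1$. We call this a *deviation*. If not, append 0 provided that $X_t(x)=1$. Let $\eta_x$ be the union of these strings, and let $\eta_0,\eta_1$ be nowhere defined.

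An index $i$ can cause a deviation only for $x=\varphi_i(0)$, and only once. So the numbers $r(x)$ of deviations satisfy
$$\sum_{x\in J_s}r(x)\le\theta_s+1.\tag{5}$$
Let $f_{x,r}$ be the string just after the $r$th deviation, followed by zeros, with $f_{x,0}=(x,0,0,\dots)$. For $r>r(x)$ let $f_{x,r}$ be nowhere defined. These functions are uniformly partial recursive. Put $f_x=f_{x,r(x)}$.

If $X(x)=1$, then $\eta_x=f_x$. If $X(x)=0$, then $\eta_x$ is a finite initial segment of $f_x$. In that case no $i\le\theta_s$ computes $f_x$, since it would cause another deviation.

By the Kolmogorov property there is a $c\ge1$ with $\min_\varphi\eta_x\le2^{c-1}(x+1)$ for all $x$. Call $s$ *good* if $\nu(s)=c$. For good $s$ and $x\in J_s$ we obtain
$$X(x)=1\iff\min\nolimits_\varphi f_x\le\theta_s.\tag{6}$$

*Part II.* Put $R=2^{c+2}$. For good $s$, inequality (5) shows that at most half of the $x\in J_s$ have $r(x)>R$.

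Apply the Kolmogorov property to a numbering that has $f_{x,r}$ at position $(R+1)x+r$, for $r\le R$. This gives an integer $D\ge1$ with $\min_\varphi f_{x,r}\le D2^s$ for all $x\in J_s$ and $r\le R$. For $x\in J_s$, let $L(x)$ list the $i\le D2^s$ with $\varphi_i(0)=x$, in the order in which they are found. For fixed $s$ these lists are disjoint. So at most a quarter of them are longer than $\Lambda=8D$.

Put $\delta=1/(4R+4)$. By the pigeonhole principle there is a fixed $r\le R$ such that the set
$$A_s=\{x\in J_s\mid r(x)=r,\ |L(x)|\le\Lambda\}$$
has at least $\delta2^s$ elements for infinitely many good $s$. For $x\in A_s$, the minimal program of $f_x$ occurs in $L(x)$. Call its position the *rank* of $x$.

For each two-element set $\{y,z\}\subseteq\{1,\dots,\Lambda\}$, let $\mathcal U^{y,z}$ consist of the $f_x$ with $x\in\bigcup_sA_s$ and rank $y$ or $z$. This class is in *FIN*: read $x=f(0)$ and answer a program for $f_{x,r}$. It also satisfies Assertion (1): choose $y$ or $z$ by a coin toss and wait for that entry of $L(x)$.

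*Part III.* Let $\varepsilon=\delta/(2D\Lambda^2)$. We show that some $\mathcal U^{y,z}$ satisfies Assertion (2). Suppose not. Then each $\mathcal U^{y,z}$ has a strategy $S^{y,z}$ that needs at most $\varepsilon n$ bits for all large $n$. Take a large good $s$ with $|A_s|\ge\delta2^s$. We describe the first $2^{s+1}$ bits of $X$.

First give $s$, $\sum_{x\in J_s}r(x)$, and $\sum_{x\in J_s}|L(x)|$. These $O(s)$ bits allow us to compute all $r(x)$ and $L(x)$ for $x\in J_s$, and hence $A_s$. Next give the help-words of all $S^{y,z}$ for $n=D2^s$, with their lengths. This takes at most $\delta2^{s-1}+O(s)$ bits.

For $x\in A_s$, run all these strategies on $f_x$ in parallel. Wait for a position $y$ in $L(x)$ such that every $S^{y,z}$ with $z\ne y$ has answered the $y$th entry of $L(x)$. The rank $y^*$ of $x$ eventually qualifies. No other $y$ does, because $S^{y,y^*}$ answers entry $y^*$. So we find $\min_\varphi f_x$, and by (6) we find $X(x)$.

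Finally, give the bits at the positions outside $A_s$ literally. The whole description has length at most $2^{s+1}-\delta2^{s-1}+O(s)$. For large $s$ this contradicts Theorem 3. □

It remains to justify the remark on indexed families in the Introduction. An *indexed family* is a class $\{\tau_j\mid j\in\mathbb N\}$ of uniformly recursive total functions. The argument is a variant of the immunity proofs for minimal programs by Blum [24] and by Fenner and Schaefer [25].

**Proposition 10.** Let $\varphi$ be a Gödel numbering. An indexed family that is *MIN-FIN*$_\varphi$-learnable with a probability $p>0$ is finite, and hence deterministically *MIN-FIN*$_\varphi$-learnable.

**Proof.** Suppose the family is infinite. By searching for differences we obtain a uniformly recursive sequence $\tau_0,\tau_1,\dots$ of pairwise different members. Let $C_j$ be the set of answers that have probability above $p/2$ on $\tau_j$. These sets are uniformly recursively enumerable, $|C_j|<2/p$, and $\min_\varphi\tau_j\in C_j$.

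Let $r\ge0$ be the largest number such that, for every $i$, infinitely many $C_j$ have at least $r$ elements above $i$. There are $i_0$ and $j_0$ such that, for all $j\ge j_0$, the set $C_j$ has at most $r$ elements above $i_0$ and $\min_\varphi\tau_j>i_0$.

Given $i$, search for a $j(i)\ge j_0$ such that $C_{j(i)}$ has $r$ elements above $\max\{i,i_0\}$. These are all its elements above $i_0$, so $\min_\varphi\tau_{j(i)}>i$. But the recursion theorem yields an $i$ with $\varphi_i=\tau_{j(i)}$, a contradiction. □

## 4. Conclusions and Open Problems

We determined how much advice replaces probability or frequency in the finite learning of minimal programs. The table gives the worst case over all classes and Gödel numberings. The linear entries are exact in the sense of Corollary 6.

| The class is learnable with | Advice needed |
|---|---|
| probability $p>1/2$ | none |
| frequency $(m,k)$, $1\le m<k$ | $\Theta(\log^2n)$ |
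| probability $p$, $1/3<p\le1/2$ | $n/2$ |
| probability $p\le1/3$, or no assumption | $(n/3)\lg3$ |

The two resources are incomparable in a strong sense. Probability 1/2 guarantees no frequency, and all frequencies $(k-1,k)$ together guarantee no positive probability.

Several questions remain. The lower bounds in Theorems 8 and 9 hold for infinitely many $n$, and we do not know whether they can be made to hold for almost all $n$, as in Theorem 4. The optimal dependence on $m$ and $k$ in Theorem 7 is also open. Finally, it would be interesting to know which linear rates of advice for $\mathcal R$ occur in Kolmogorov numberings.
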